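# Minimising Boolean Equation Systems modulo Laws: a Dichotomy above the Modular Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bisimilarity of structure graphs ignores most laws of conjunction and disjunction, so that it stays cheap to compute. We ask which laws a sound polynomial-time test for merging equations can support, and answer this for all extensions of the laws of modular lattices. Either the laws hold for the subspaces of vector spaces over some prime field, and Gaussian elimination supports them, or every sound test that supports them on open equation systems is coNP-hard. Hence, unless P = NP, each prime field gives a maximal tractable set of laws, and there is no greatest one. The algorithm needs right-hand sides that are written out as formulae. If the input is a structure graph with shared unranked nodes, supporting the modular law is already coNP-hard, and bisimilarity modulo the laws of a prime field is PSPACE-complete.

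## 1 Introduction

A *Boolean equation system* is a list of least and greatest fixed-point equations over the truth values. Model checking and equivalence checking problems can be encoded as such systems [14], but the encodings tend to be large. It therefore pays to recognise equations with the same solution and to merge them. For *open* systems, which contain free variables, recognising all such pairs is coNP-hard, so one settles for a sufficient condition.

Reniers and Willemse [16] obtain such a condition by mapping a system onto a *structure graph* and taking bisimilarity. Their deduction rules account for associativity and commutativity. They leave out absorption and distributivity on grounds of computational cost, and describe this as a compromise between simplicity and coarseness. This raises the question of where the boundary lies. Which laws can one afford, and is there a best choice?

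Absorption is affordable, by Whitman's algorithm for free lattices [17]. Adding distributivity as well gives Boolean equivalence, which is coNP-complete. In between lie infinitely many weak forms of distributivity, of which the best known is the *modular law*
$$x\wedge(y\vee(x\wedge z))=(x\wedge y)\vee(x\wedge z).\tag{M}$$
Equality modulo M is undecidable [2]. For minimisation this is no obstacle, since a test may merge more than the laws require, as long as it is sound. We call a set of laws *affordable* if some sound polynomial-time test accepts all pairs of equations that are bisimilar modulo those laws and the lattice laws.

Our main result locates the boundary for all sets of laws that imply M. Read variables as subspaces of a vector space over a field $F$, conjunction as intersection and disjunction as sum, and let $\mathsf{Lin}(F)$ be the set of laws valid under this reading. Unless P = NP, a set that implies M is affordable exactly when it is contained in $\mathsf{Lin}(F)$ for one of the prime fields $\mathbb Q,\mathbb F_2,\mathbb F_3,\mathbb F_5,\dots$ In particular, adding any further Boolean law to $\mathsf{Lin}(F)$ makes every sound supporting test coNP-hard. We also give two laws in four variables that are each affordable together with M, whereas supporting all three is coNP-hard.

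These results concern systems whose right-hand sides are written out. A structure graph can be exponentially smaller than the system it denotes, because unranked nodes may be shared. Our second result is that on such input no set of laws implying M is affordable, unless P = NP, and that bisimilarity modulo $\mathsf{Lin}(F)$ becomes PSPACE-complete.

**Related Work.** Keiren and Willemse [13] add idempotence to bisimilarity for systems in standard recursive form. Keiren, Reniers and Willemse [12] extend structure graphs to open systems. Willemse's *consistent correlations* [18] compare right-hand sides by Boolean equivalence; our definition follows that idea, with the set of laws as a parameter. Guilloud et al. [5] use the laws of ortholattices as a tractable approximation of Boolean equivalence. On formulae without negation, these give only the lattice laws.

Hunt, Rosenkrantz and Bloniarz [10] show that equivalence is polynomial over the class of all lattices and coNP-hard over each non-trivial finite lattice. Herrmann [7] proves hardness for simple complemented modular lattices of a fixed finite height. Our Lemma 4.1 covers both hardness results and needs no bound on height. It also applies to every sound over-approximation.

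Two ingredients of the dichotomy are classical. The decision procedure for $\mathsf{Lin}(F)$, and its dependence on the characteristic, are due to Herrmann and Huhn [8] and Hutchinson and Czédli [11]. The link between $k$-distributivity and projective geometries is due to Huhn [9]. We include short proofs of the versions that we need (Lemmata 3.5, 3.7 and 4.2). To our knowledge, Lemma 4.1, the dichotomy, the maximality of $\mathsf{Lin}(F)$ and the results on sharing are new.

**Outline.** Section 2 fixes notation and states the results that we import. Section 3 defines bisimilarity modulo laws and gives the algorithm. The dichotomy is proved in Section 4, and sharing is treated in Section 5. Section 6 contains an example, and Section 7 concludes.

## 2 Preliminaries

Formulae are given by $f,g::=\mathsf{true}\mid\mathsf{false}\mid X\mid f\wedge g\mid f\vee g$. The size $|f|$ is the number of nodes in the syntax tree of $f$.

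**Definition 2.1.** An *equation system* $\mathcal E$ is a finite sequence of equations $(\sigma X=f_X)$ with $\sigma\in\{\mu,\nu\}$ and distinct left-hand sides. The left-hand sides are the *bound* variables, and all other variables are *free*. A *block* is a maximal run of equations with the same sign. Blocks are numbered consecutively from the left, starting at 0 if the first sign is $\nu$ and at 1 otherwise. The *rank* of a bound variable is the number of its block.

We use the blockwise description of the *solution* $[\![\mathcal E]\!]\eta$ in an environment $\eta$, which agrees with the usual one by Bekić's principle [14]. The empty system has solution $\eta$. If $\mathcal B$ is the first block, then
$$[\![\mathcal B\,\mathcal E']\!]\eta=[\![\mathcal E']\!](\eta[\xi^*]).$$
Here $\xi^*$ is the least (for $\mu$) or greatest (for $\nu$) fixed point of the monotone map $\Gamma$ on valuations of the variables bound in $\mathcal B$, given by
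$$\Gamma(\xi)(X)=[\![f_X]\!]\big([\![\mathcal E']\!](\eta[\xi])\big).$$

By a *structure graph* we mean one that is BESsy in the sense of [16], with free variables allowed as in [12]. Its leaves are constants or free variables. Every other node carries a connective (▲ for $\wedge$, ▼ for $\vee$), a rank, or both. Nodes with several successors carry a connective, and every cycle contains a ranked node. The graph denotes a system with one equation for each ranked node. The right-hand side is obtained by unfolding the graph from that node until leaves or ranked nodes are met.

**Definition 2.2.** A *law* is an identity $f=g$ between constant-free formulae that holds in the two-element lattice $\mathbb B$. For a set $T$ of laws and arbitrary formulae $f,g$, we write $T\vdash f=g$ if $f=g$ holds in every bounded lattice that satisfies $T$. We write $f\le g$ for $f=f\wedge g$.

Associativity, commutativity, idempotence and absorption are thus always available. Excluding constants from laws loses nothing, since every formula simplifies to $\mathsf{true}$, to $\mathsf{false}$, or to a constant-free formula, and the last kind is not constant on $\mathbb B$.

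Let $\mathrm{Sub}(F^n)$ be the lattice of subspaces of $F^n$. Let $\mathsf{Lin}(F)$ be the set of constant-free identities that hold in $\mathrm{Sub}(F^n)$ for all $n$. These are laws, because $\mathrm{Sub}(F^1)\cong\mathbb B$, and M is among them. For $k\ge1$, Huhn's *$k$-distributive law* is
$$x\wedge\bigvee_{i=0}^{k}y_i\ \le\ \bigvee_{j=0}^{k}\Big(x\wedge\bigvee_{i\ne j}y_i\Big).\tag{D$_k$}$$

We write $a\prec b$ if $b$ covers $a$. The following facts are standard [4].

- **(L1)** The filters of a lattice $K$, ordered by reverse inclusion, form a lattice that contains $K$ as a sublattice and satisfies all identities of $K$.
- **(L2)** In a modular lattice, $a\wedge b\prec a$ if and only if $b\prec a\vee b$.
- **(L3)** A modular lattice with a maximal chain of finite length $n$ has length $n$. If, in addition, its least element is a meet of coatoms, then it is complemented.
- **(L4)** A directly indecomposable complemented modular lattice of finite length $n\ge4$ is isomorphic to the subspace lattice of an $n$-dimensional vector space over a division ring.

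Finally, a *binary constraint system* over a finite alphabet $\Sigma$ consists of variables and constraints $(u,v,C)$, where $u\ne v$ are variables and $C\subseteq\Sigma^2$. A *$k$-list* is a non-empty subset of $\Sigma$ with at most $k$ elements. The system is *$k$-list satisfiable* if each variable $v$ can be given a $k$-list $\lambda(v)$ so that $\lambda(u)\times\lambda(v)$ meets $C$ for every constraint $(u,v,C)$.

**Theorem 2.3** (Baby PCP theorem [1]; see also [6]). *For every $k\ge1$ there are an alphabet $\Sigma$ and a polynomial-time map from 3-CNF formulae to binary constraint systems over $\Sigma$ with the following properties. Satisfiable formulae are mapped to satisfiable systems. Unsatisfiable formulae are mapped to systems that are not $k$-list satisfiable.*

Hardness always refers to polynomial-time many-one reductions.

## 3 Bisimilarity modulo Laws

We first make the laws a parameter of bisimilarity and check that this is sound. We then show how to compute the relation for $\mathsf{Lin}(F)$.

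### 3.1 Affordable sets of laws

Let $R$ be an equivalence on the bound variables of $\mathcal E$, and fix a representative of each class. Let $f/R$ be the result of replacing each bound variable in $f$ by its representative. The system $\mathcal E/R$ keeps only the equations of the representatives, with right-hand sides $f_X/R$.

**Definition 3.1.** The equivalence $R$ is a *$T$-bisimulation* if, whenever $X\mathrel RY$, the variables $X$ and $Y$ have the same rank and $T\vdash f_X/R=f_Y/R$.

**Lemma 3.2.** *There is a largest $T$-bisimulation $\sim_T$. It can be computed with polynomially many queries of the form $T\vdash f_X/R=f_Y/R$. In the system denoted by a structure graph, it relates all bisimilar ranked nodes.*

*Proof.* Let $\Psi(R)$ relate $X$ and $Y$ if they have the same rank and $T\vdash f_X/R=f_Y/R$. This is an equivalence. The map $\Psi$ is monotone, because identities are preserved by substitution. Iterating $\Psi$ from the total relation therefore reaches the largest $R$ with $R\subseteq\Psi(R)$. Every round but the last increases the number of classes.

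Now let $R$ be bisimilarity, restricted to ranked nodes. Bisimilar nodes have the same decoration and the same set of successor classes. By induction on the depth of the unfolding, bisimilar unranked nodes denote formulae that are equal in all bounded lattices once representatives are substituted. The same then holds for the right-hand sides of bisimilar ranked nodes. ∎

**Lemma 3.3.** *If $R$ is a $T$-bisimulation, then $[\![\mathcal E]\!]\eta(X)=[\![\mathcal E/R]\!]\eta(X/R)$ for all $\eta$ and all bound $X$.*

*Proof.* Let $\rho$ send bound variables to their representatives and fix all other variables. Since $\mathbb B$ satisfies $T$, every environment $\theta$ satisfies
$$[\![f_X]\!](\theta\circ\rho)=[\![f_X/R]\!]\theta=[\![f_{\rho(X)}/R]\!]\theta.\tag{1}$$
We prove $[\![\mathcal E']\!](\theta\circ\rho)=([\![\mathcal E'/R]\!]\theta)\circ\rho$ for all $\theta$ and all suffixes $\mathcal E'$ of $\mathcal E$ that consist of whole blocks, by induction on the number of blocks. The empty suffix is trivial.

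Otherwise, let $\Gamma$ be the map of the first block of $\mathcal E'$ in $\theta\circ\rho$, and let $\Gamma'$ be that of $\mathcal E'/R$ in $\theta$. Let $\xi$ be a valuation of the representatives in this block. As $\rho$ preserves ranks, $(\theta\circ\rho)[\xi\circ\rho]=\theta[\xi]\circ\rho$. The induction hypothesis and (1) give $\Gamma(\xi\circ\rho)=\Gamma'(\xi)\circ\rho$. The two extremal fixed points are reached by iteration from the same constant, so they correspond under $\rho$. One more use of the induction hypothesis completes the step.

Finally, $\eta$ and $\eta\circ\rho$ differ only on bound variables, so $[\![\mathcal E]\!]\eta=[\![\mathcal E]\!](\eta\circ\rho)$. ∎

**Definition 3.4.** A *merge test* is a set of triples $(\mathcal E,X,Y)$, where $\mathcal E$ is a possibly open system that binds $X$ and $Y$. It is *sound* if each of its triples satisfies $[\![\mathcal E]\!]\eta(X)=[\![\mathcal E]\!]\eta(Y)$ for all $\eta$. It *supports* $T$ if it contains all triples with $X\sim_TY$. The set $T$ is *affordable* if it is supported by a sound test that is decidable in polynomial time.

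Our lower bounds use the systems
$$\mathcal E_{s,t}=(\nu X=s)\ (\nu Y=s\wedge t),$$
where $X$ and $Y$ do not occur in $s$ or $t$. Here $X\sim_TY$ if and only if $T\vdash s\le t$. A sound test that supports $T$ must therefore accept $(\mathcal E_{s,t},X,Y)$ if $T\vdash s\le t$, and must reject it if $s\le t$ fails in $\mathbb B$.

### 3.2 The laws of a field

An inequality $f\le g$ can be checked on a single, most general configuration of subspaces for $f$. This is the method of [8, 11].

**Lemma 3.5.** *From constant-free formulae $f$ and $g$ one can compute, in polynomial time, a system $S(f,g)$ of linear equations with coefficients in $\{-1,0,1\}$, such that the following are equivalent for every field $F$:*

1. *$f\le g$ belongs to $\mathsf{Lin}(F)$;*
2. *$f\le g$ holds in $\mathrm{Sub}(F^n)$ for some $n\ge|f|$;*
3. *$S(f,g)$ is solvable over $F$.*

*Proof.* Take a space with a basis consisting of $e_0$ and one vector $e_v$ for each $\vee$-node $v$ of $f$. Its dimension $d$ is at most $|f|$. Attach a vector $w_u$ to each node $u$ of $f$, from the root downwards:

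- the root receives $e_0$;
- a $\wedge$-node passes its vector to both children;
- a $\vee$-node $v$ passes $e_v$ to its left child and $w_v-e_v$ to its right child.

All coordinates lie in $\{-1,0,1\}$. Let $U(X)$ be the span of the vectors at the leaves labelled $X$. By induction from the leaves, $w_u$ lies in the value under $U$ of the subformula at $u$. In particular, $e_0\in f(U)$.

The system $S(f,g)$ has an unknown vector $z_u\in F^d$ for each node $u$ of $g$, and imposes these conditions:

- the vector at the root is $e_0$;
- the vector at a $\wedge$-node equals the vectors at both children;
- the vector at a $\vee$-node is the sum of the vectors at its children;
- at a leaf $u$ labelled $X$, we have $z_u=\sum_\ell\alpha_{u,\ell}\,w_\ell$, where $\ell$ ranges over the leaves of $f$ labelled $X$ and the $\alpha_{u,\ell}$ are unknown scalars.

There are $O(|f||g|)$ scalar equations and unknowns. The system is solvable exactly when $e_0\in g(U)$.

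Clearly (1) implies (2). Since $\mathrm{Sub}(F^d)$ is a sublattice of $\mathrm{Sub}(F^n)$ and $e_0\in f(U)$, (2) implies (3).

Assume (3). Let $V$ be any assignment of subspaces and let $w\in f(V)$. From the root downwards, choose vectors $w'_u$ in the values under $V$ of the subformulae of $f$: start with $w$, copy the vector at $\wedge$-nodes, and split it into two summands at $\vee$-nodes. Let $\varphi$ be the linear map that sends $e_0$ to $w$, and $e_v$ to the vector chosen at the left child of $v$. Then $\varphi(w_u)=w'_u$ for all $u$, so $\varphi(U(X))\subseteq V(X)$ for all $X$. Induction on $g$ gives $\varphi(g(U))\subseteq g(V)$. Hence $w=\varphi(e_0)\in g(V)$, which proves (1). ∎

**Theorem 3.6.** *For every prime field $F$, the relation $\sim_{\mathsf{Lin}(F)}$ of an equation system can be computed in polynomial time.*

*Proof.* We answer the queries of Lemma 3.2. First simplify away the constants on both sides. If one side becomes a constant, the identity holds exactly when the other side becomes the same constant. Otherwise, decide both inequalities by Lemma 3.5 and Gaussian elimination. ∎

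Different characteristics give different laws, as in the Fano configuration. For a prime $p$, put $m=p+1$ and
$$f=X_0\wedge(X_1\vee\dots\vee X_m),\qquad h_j=(X_0\vee X_j)\wedge\bigvee_{1\le i\le m,\ i\ne j}X_i\qquad(1\le j\le m).$$
Consider the inequalities
$$\mathrm C_p:\ f\le X_m\vee\big(h_m\wedge(h_1\vee\dots\vee h_{m-1})\big),\qquad\mathrm N_p:\ f\le h_1\vee\dots\vee h_m.$$

**Lemma 3.7.** *$\mathrm C_p\in\mathsf{Lin}(F)$ if and only if $F$ has characteristic $p$, and $\mathrm N_p\in\mathsf{Lin}(F)$ if and only if it does not. Hence the sets $\mathsf{Lin}(F)$ of distinct prime fields are incomparable.*

*Proof.* By the proof of Lemma 3.5, we need only check whether the right-hand sides contain $e_0$ under $U$. The leaves $X_1,\dots,X_m$ of $f$ carry a basis $b_1,\dots,b_m$ with sum $e_0$, and $X_0$ carries $e_0$. So $h_j(U)$ is spanned by $e_0-b_j$. These $m$ vectors sum to $p\,e_0$.

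Suppose $p\ne0$ in $F$. Then their span contains $e_0$, so $\mathrm N_p$ holds. It also contains every $b_j$, so the $m$ vectors are independent. The right-hand side of $\mathrm C_p$ is then spanned by $b_m$, and $\mathrm C_p$ fails.

Suppose $p=0$ in $F$. Then $e_0-b_m$ lies in the span of the other $m-1$ vectors, so $\mathrm C_p$ holds. The linear form that sends every $b_i$ to $1$ vanishes on each $e_0-b_j$ and is $1$ on $e_0$. So $\mathrm N_p$ fails. ∎

## 4 The Dichotomy

We show that every $k$-distributive law leads to hardness. We then show that a set of laws which implies M, but no $k$-distributive law, holds in vector spaces.

### 4.1 Hardness of $k$-distributivity

Distributivity lets one pick a single disjunct from each conjunct. The law $\mathrm D_k$ only lets one pick a list of $k$ disjuncts. By Theorem 2.3, that is enough.

**Lemma 4.1.** *If $T\vdash\mathrm D_k$ for some $k$, then every sound merge test that supports $T$ is coNP-hard.*

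*Proof.* For every finite non-empty set $I$, the law $\mathrm D_k$ implies
$$x\wedge\bigvee_{i\in I}y_i\ \le\bigvee_{\emptyset\ne J\subseteq I,\ |J|\le k}\Big(x\wedge\bigvee_{i\in J}y_i\Big).\tag{2}$$
This is trivial for $|I|\le k$. For larger $I$, partition $I$ into $k+1$ non-empty parts, apply $\mathrm D_k$ to the joins of the parts, and use induction on $|I|$.

Given a 3-CNF formula, take the constraint system of Theorem 2.3. Introduce a proposition variable $Y_{v,a}$ for each variable $v$ and each $a\in\Sigma$, and write $y_{v,A}=\bigvee_{a\in A}Y_{v,a}$. Put
$$s=\bigwedge_vy_{v,\Sigma},\qquad t=Z\vee\bigvee\,(y_{u,A}\wedge y_{v,B}).$$
The last join ranges over all constraints $(u,v,C)$ and all $k$-lists $A,B$ with $(A\times B)\cap C=\emptyset$. The fresh variable $Z$ only keeps the join non-empty. Both formulae can be computed in polynomial time.

Suppose the 3-CNF formula is satisfiable, and take a solution of the constraint system. Make $Y_{v,a}$ true exactly when $v$ has value $a$, and make $Z$ false. Then $s$ is true and $t$ is false, so the test rejects $(\mathcal E_{s,t},X,Y)$.

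Suppose it is unsatisfiable. Apply (2) to the conjuncts of $s$ one after another, each time with the meet of the other conjuncts as $x$. This gives
$$T\vdash\ s\le\bigvee_\lambda\bigwedge_vy_{v,\lambda(v)},$$
where $\lambda$ ranges over all assignments of $k$-lists. Each $\lambda$ violates some constraint $(u,v,C)$, and then $y_{u,\lambda(u)}\wedge y_{v,\lambda(v)}$ is a disjunct of $t$. So $T\vdash s\le t$, and the test accepts. ∎

### 4.2 From a failure of $k$-distributivity to a vector space

**Lemma 4.2.** *Let $n\ge4$, and let $K$ be a modular lattice in which $\mathrm D_{n-1}$ fails. Then there is a prime field $F$ such that $\mathrm{Sub}(F^n)$ satisfies all constant-free identities of $K$.*

*Proof.* Let $x,y_1,\dots,y_n$ witness the failure. Put
$$y=\bigvee_iy_i,\qquad a_j=\bigvee_{i\ne j}y_i,\qquad o=\bigvee_j(x\wedge a_j),$$
so that $o<x\wedge y$. Consider the filters that contain $x\wedge y$ and consist of elements strictly above $o$. By Zorn's lemma, one of them, $e$, is maximal under inclusion. From now on we work in the filter lattice of (L1), where $o\prec e\le x\wedge y$.

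*An interval with $n$ coatoms.* Put $b_j=o\vee a_j$ and $c_j=e\vee a_j$. Since $e\wedge a_j\le x\wedge a_j\le o$, modularity gives
$$e\wedge b_j=o\vee(e\wedge a_j)=o.\tag{3}$$
Also $e\vee b_j=c_j$, so $b_j\prec c_j$ by (L2). Define
$$c=\bigwedge_jc_j,\qquad h_j=c\wedge b_j,\qquad b=\bigwedge_jh_j.$$
From $e\le c\le c_j$ we get $c\vee b_j=c_j$. Hence $h_j\prec c$, again by (L2).

*The interval $[b,c]$ has length $n$.* Let $z_j=y_j\wedge c_j$. For $i\ne j$ we have $z_j\le a_i\le b_i\le c_i$. So $z_j\le c$, and $z_j\le h_i$ for all $i\ne j$. Since $a_j\le c_j\le y$, modularity gives
$$z_j\vee a_j=(y_j\vee a_j)\wedge c_j=c_j.$$
As $a_j\le b_j<c_j$, it follows that $z_j\not\le h_j$. Thus every step of the chain
$$c>h_1>h_1\wedge h_2>\dots>b$$
is strict, and by (L2) every step is a cover. By (L3), $[b,c]$ is complemented and has length $n$.

*The interval is directly indecomposable.* We have $o\le b$, so $e\wedge b=o$ by (3). Hence $e\vee b$ is an atom of $[b,c]$, and by (3) it lies below no $h_j$. Suppose $[b,c]$ is a product of two non-trivial lattices. By symmetry, we may assume that this atom has the form $(a,0)$. Every coatom has the form $(h,1)$ or $(1,h)$. Since the $h_j$ have meet $(0,0)$, one of them has the form $(1,h)$. It lies above the atom, a contradiction.

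By (L4), $[b,c]\cong\mathrm{Sub}(\Delta^n)$ for a division ring $\Delta$. Let $F$ be the prime field of $\Delta$. The map $U\mapsto\Delta\otimes_FU$ embeds $\mathrm{Sub}(F^n)$ in $\mathrm{Sub}(\Delta^n)$. The claim now follows from (L1). ∎

### 4.3 Classification of the modular sets of laws

We can now prove our main result.

**Theorem 4.3.** *Let $T$ be any set of laws with $T\vdash\mathrm M$. Exactly one of the following holds.*

1. *$T\subseteq\mathsf{Lin}(F)$ for some prime field $F$. In this case $T$ is affordable.*
2. *$T\vdash\mathrm D_k$ for some $k$. In this case every sound merge test that supports $T$ is coNP-hard.*

*Proof.* In the first case, $\sim_{\mathsf{Lin}(F)}$ contains $\sim_T$. It is sound by Lemma 3.3 and computable in polynomial time by Theorem 3.6. The claim in the second case is Lemma 4.1.

The cases exclude each other, because $\mathrm D_k$ fails in $\mathrm{Sub}(F^{k+1})$: take the coordinate axes for the $y_i$ and the line through $(1,\dots,1)$ for $x$.

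Suppose that $T$ implies no $\mathrm D_k$. By Lemma 4.2, for each $n\ge4$ there is a prime field $F_n$ such that $\mathrm{Sub}(F_n^{\,n})$ satisfies $T$. Regard each law of $T$ as two inequalities, and let $f\le g$ be any of them. By Lemma 3.5, $S(f,g)$ is solvable over $F_n$ for all sufficiently large $n$.

If some field $F$ occurs infinitely often among the $F_n$, then all these systems are solvable over $F$, and $T\subseteq\mathsf{Lin}(F)$.

Otherwise, each $S(f,g)$ is solvable over $\mathbb F_p$ for infinitely many primes $p$. An integer matrix has the same rank over $\mathbb Q$ as over $\mathbb F_p$ for all but finitely many $p$. Applying this to the coefficient matrix and the augmented matrix shows that $S(f,g)$ is solvable over $\mathbb Q$. So $T\subseteq\mathsf{Lin}(\mathbb Q)$. ∎

**Corollary 4.4.** *Assume $\mathrm P\ne\mathrm{NP}$.*

1. *For every prime field $F$, the set $\mathsf{Lin}(F)$ is maximal among all affordable sets of laws. These sets are distinct, and they are the only maximal ones that imply M.*
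2. *The sets $\{\mathrm M,\mathrm C_2\}$ and $\{\mathrm M,\mathrm N_2\}$ are affordable, but their union is not. So there is no greatest affordable set.*

*Proof.* By Lemma 3.7, the sets $\mathsf{Lin}(F)$ are distinct, and no proper superset of one of them is contained in another. By the same lemma, $\{\mathrm M,\mathrm C_2\}\subseteq\mathsf{Lin}(\mathbb F_2)$ and $\{\mathrm M,\mathrm N_2\}\subseteq\mathsf{Lin}(\mathbb F_3)$, while no $\mathsf{Lin}(F)$ contains both $\mathrm C_2$ and $\mathrm N_2$. Now apply Theorem 4.3. ∎

One may of course run the tests for $\mathbb F_2$ and $\mathbb F_3$ side by side. What is hard is to cover all derivations that mix their laws.

In the second case of Theorem 4.3, the relation $\sim_T$ itself is coNP-hard even on closed systems. Let $A_1,\dots,A_r$ be the variables of the formulae $s,t$ of Lemma 4.1, and append
$$(\mu A_1=\mathsf{true})\ (\mu A_2=A_1)\cdots(\mu A_r=A_{r-1})$$
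to $\mathcal E_{s,t}$. The variable $A_1$ is related to no other variable, and $A_i\sim_TA_j$ with $1<i<j$ forces $A_{i-1}\sim_TA_{j-1}$. So the $A_i$ stay distinct, and $X\sim_TY$ is still equivalent to $T\vdash s\le t$.

## 5 Sharing of Unranked Nodes

The dimension used in Lemma 3.5 counts the disjunctions of a formula written as a tree. For a formula with shared subformulae it can be exponential. We show that this extra room suffices to hold a strategy for a quantified Boolean formula. The construction uses the perspectivity maps familiar from modular lattice theory.

Let $\Phi=Q_1v_1\cdots Q_nv_n.\,\psi$, where $n\ge1$ and $\psi$ is a non-empty disjunction of consistent conjunctions of literals. Deciding the truth of such formulae is PSPACE-complete. It is coNP-complete if all quantifiers are universal.

**Lemma 5.1.** *From $\Phi$ one can compute in polynomial time an acyclic graph of unranked nodes, two of which denote constant-free formulae $s$ and $t$ with the following properties.*

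1. *If $\Phi$ is true, then $\{\mathrm M\}\vdash s\le t$.*
2. *If $\Phi$ is false and has $r$ existential quantifiers, then $s\le t$ fails in $\mathrm{Sub}(F^{2^r})$ for every field $F$.*

*Proof.* Take variables $Z$ and $Y_i^b$, for $1\le i\le n$ and $b\in\{0,1\}$. Define
$$y_n^b=Y_n^b,\qquad y_i^b=Y_i^b\wedge(y_{i+1}^0\vee y_{i+1}^1)\quad(i<n),\qquad s=Z\wedge(y_1^0\vee y_1^1),$$
and write $\pi_i^b(x)=(x\vee y_i^{1-b})\wedge y_i^b$. For a consistent conjunction $C$ of literals, put
$$L_0^C=s,\qquad L_i^C=\bigvee\{\pi_i^b(L_{i-1}^C):\ v_i=b\text{ is consistent with }C\}.$$
We write $L_i$ when $C$ is empty. Let $t_n$ be the join of the $L_n^C$ over the disjuncts $C$ of $\psi$, and put
$$t_{i-1}=\begin{cases}t_i&\text{if }Q_i=\forall,\\ \big(L_{i-1}\wedge(t_i\vee y_i^0)\big)\vee\big(L_{i-1}\wedge(t_i\vee y_i^1)\big)&\text{if }Q_i=\exists.\end{cases}$$
Finally, $t=t_0$. With sharing, these definitions give a graph of polynomial size.

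(1) Work in a modular lattice. For bit strings $w$, define $s_\varepsilon=s$ and $s_{wb}=\pi_i^b(s_w)$, where $i=|w|+1$. By the definitions of $s$ and of $y_{i-1}^0,y_{i-1}^1$, we have $s_w\le y_i^0\vee y_i^1$. Modularity gives
$$s_{wb}\vee y_i^{1-b}=(s_w\vee y_i^{1-b})\wedge(y_i^0\vee y_i^1)\ \ge\ s_w.\tag{4}$$
Since $s_{w1}\le y_i^1$, modularity and (4) also give
$$s_{w0}\vee s_{w1}=(s_w\vee y_i^1)\wedge(y_i^0\vee s_{w1})\ \ge\ s_w.\tag{5}$$
By monotonicity, $s_w\le L_{|w|}^C$ whenever $w$ is consistent with $C$.

Call $w$ *winning* if $\Phi$ is true after its first $|w|$ variables are fixed to $w$. We show that $s_w\le t_{|w|}$ for all winning $w$, by downward induction on $|w|$. If $|w|=n$, then $w$ satisfies a disjunct $C$, so $s_w\le L_n^C\le t_n$. Now let $|w|=i-1$.

- If $Q_i=\forall$, both $w0$ and $w1$ are winning, and (5) gives $s_w\le t_i=t_{i-1}$.
- If $Q_i=\exists$, some $wb$ is winning, and (4) gives $s_w\le L_{i-1}\wedge(t_i\vee y_i^{1-b})\le t_{i-1}$.

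The empty string is winning, so $s\le t$.

(2) Fix a winning strategy for the universal player. Let $P$ be the set of the $2^r$ assignments that can arise under it. None of them satisfies $\psi$. In the space of functions $P\to F$, interpret $Z$ as the constant functions, and $Y_i^b$ as the functions that vanish wherever $v_i\ne b$.

The subspaces $Y_i^0$ and $Y_i^1$ are complementary. Hence $y_i^b=Y_i^b$ and $s=Z\ne0$. Moreover, $\pi_i^b(x)$ is the image of $x$ under the projection onto $Y_i^b$ along $Y_i^{1-b}$. By induction, $L_i^C$ is spanned by the indicator functions of the sets $\{\alpha\in P:\alpha\text{ begins with }w\}$, where $w$ has length $i$ and is consistent with $C$. In particular $t_n=0$, and every function in $L_i$ depends only on $v_1,\dots,v_i$.

Suppose $t_i=0$. If $Q_i=\forall$, then $t_{i-1}=0$. If $Q_i=\exists$, every prefix of length $i-1$ that occurs in $P$ occurs with both values of $v_i$. So a function in $L_{i-1}$ that vanishes for one value of $v_i$ vanishes everywhere. Thus $L_{i-1}\wedge y_i^b=0$ for both $b$, and again $t_{i-1}=0$. We conclude that $t=0$. ∎

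**Theorem 5.2.** *Let equation systems be given by structure graphs, and let $T\vdash\mathrm M$.*

1. *Every sound merge test that supports $T$ is coNP-hard.*
2. *If $T\subseteq\mathsf{Lin}(F)$ for a prime field $F$, then deciding $\sim_T$ is PSPACE-hard. For $T=\mathsf{Lin}(F)$ it is PSPACE-complete.*

*Proof.* Adding two nodes of rank 0 to the graph of Lemma 5.1 gives a structure graph that denotes $\mathcal E_{s,t}$, up to the lattice laws.

For (1), take all quantifiers universal. If $\Phi$ is true, then $T\vdash s\le t$. If $\Phi$ is false, then $s\le t$ fails in $\mathrm{Sub}(F^1)\cong\mathbb B$. For the hardness in (2), allow arbitrary quantifiers. Every $\mathrm{Sub}(F^d)$ satisfies $T$, so $X\sim_TY$ exactly when $\Phi$ is true.

For membership in PSPACE, it suffices to answer the queries of Lemma 3.2 in polynomial space. Substituting representatives, removing constants and making the connectives binary can all be done on the graph. A node of an unfolded formula is named by a path of polynomial length, and the vector $w_u$ of Lemma 3.5 can be read off this path. So $S(f,g)$ has exponential size, and each of its coefficients is computable in polynomial space.

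Solvability is a comparison of two matrix ranks. Over a prime field, rank is computable in uniform NC [15], and hence in space polylogarithmic in the size of the matrix. Running this algorithm, and recomputing coefficients on demand, takes polynomial space. ∎

For the lattice laws alone, sharing is harmless: Whitman's algorithm only needs a table indexed by pairs of nodes [3].

## 6 Application

We give a family of systems that the lattice laws cannot reduce, and that Theorem 3.6 reduces to one equation. Let $A$ and $B$ be free variables, let $n\ge2$, and consider
$$\begin{aligned}\nu X_i&=A\wedge(X_{i+1}\vee(A\wedge B))\qquad(1\le i<n),\\ \nu X_n&=(A\wedge X_1)\vee(A\wedge B).\end{aligned}$$

First take $T=\emptyset$. The variable $X_n$ is related to no other $X_i$. Otherwise, identifying all bound variables would show that M holds in every lattice. Next, $X_i\sim_\emptyset X_j$ with $i<j<n$ forces $X_{i+1}\sim_\emptyset X_{j+1}$, as one sees by making $A$ true and $B$ false. So no two equations are merged. By Lemma 3.2, bisimilarity of the structure graph merges none either.

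Now take $T=\mathsf{Lin}(F)$. The algorithm starts from the total relation, with representative $X$, and compares
$$f=A\wedge(X\vee(A\wedge B))\quad\text{and}\quad g=(A\wedge X)\vee(A\wedge B).$$
Since $f$ has one disjunction, its configuration lies in a plane:
$$U(A)=F^2,\qquad U(X)=\langle e_1\rangle,\qquad U(B)=\langle e_0-e_1\rangle.$$
Then $g(U)=\langle e_1\rangle+\langle e_0-e_1\rangle$ contains $e_0$, so $f\le g$. The converse holds in every lattice. The total relation is therefore stable, and the quotient is the single equation $(\nu X=g)$.

Every additional law can have such an effect. Given a law $f=g$ and fresh variables $B,X_1,\dots,X_n$, take the equations $\nu X_i=f\vee(B\wedge X_{i+1})$ for $i<n$, and $\nu X_n=g\vee(B\wedge X_1)$. If $T\vdash f=g$, the quotient has one equation. If not, making $B$ false separates $X_n$ from the rest. Making $B$ true and the variables of $f$ false propagates this separation as before, so all $n$ equations remain. With the law $\mathrm C_2$, for instance, the field $\mathbb F_2$ leaves one equation and $\mathbb F_3$ leaves $n$. With $\mathrm N_2$ it is the other way round.

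## 7 Conclusions

Assuming P ≠ NP, we have determined which sets of laws above the modular law can be supported in polynomial time when merging the equations of open systems. They are the sets that hold in the vector spaces over one prime field. The compromise between simplicity and coarseness raised in [16] thus has infinitely many maximal solutions and no best one. It also depends on the representation: on structure graphs with arbitrary sharing, the modular law is already too expensive.

Our classification does not cover all sets of laws that fail to imply M. Such a set is still affordable if it lies in some $\mathsf{Lin}(F)$, and still hard if it implies some $\mathrm D_k$, since neither argument uses modularity. We do not know whether any affordable set lies outside every $\mathsf{Lin}(F)$. Nor do we know whether any law beyond the lattice laws can be afforded in the presence of sharing. Whether the extra reductions matter on systems from verification practice would have to be settled by experiment.
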